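# TOLL: Optimal Provable Robustness of Recommender Systems against Targeted Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *targeted data poisoning attack*, fake users are injected so that chosen items reach more genuine users. Jia, Liu, Hu, and Gong, who introduced the provably robust recommender system PORE, left open how to bound this effect. We determine the optimal bound up to an absolute constant factor.

Suppose that $n$ genuine users receive $N$ items each, that $e\le\delta n$ fake users promote $t$ items, and that the platform will give up $\delta$ in average training score. Let $\rho=e/(\delta n)$. Our defense, TOLL, limits the expected number of extra recommendations to
$$O\left(nN\cdot\min\left\{1,\ \frac tN,\ \sqrt{\rho\ln\Big(1+\frac{t}{\max\{N,1/\rho\}}\Big)}\right\}\right)$$
for every model class. In the worst case, no defense that serves an ensemble of models from the class does better. In particular, one fake account buys $O(N/\delta)$ recommendations of a target item, whatever the number of users, the number of items, or the size of the model. We also find the optimal bound on the total number of recommendations that an attack can change.

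## 1 Introduction

A common reason to poison a recommender system is to promote an item [6, 11, 21]. Such an attack pays when a few fake accounts produce many recommendations to real people. A platform therefore wants to know how many recommendations one fake account can buy, and how much accuracy it must give up to lower that number.

Existing certified defenses do not answer this question. PORE [7] trains base recommender systems on random sets of $s$ users and takes a vote. It certifies that part of each user's list survives any attack. Its certificate vanishes at roughly $n\ln(N+1)/s$ fake users, so the tolerated fraction goes to zero as the base algorithm needs more data. Node-aware bi-smoothing [10] improves the certificates when fake users rate few items, but it also relies on a random sample missing all of the injected data. Jia et al. [7, Section 7] name two open problems. One is to bound the number of genuine users who receive the target items. The other is to obtain a non-trivial guarantee for a large fraction of fake users.

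**Our work:** We solve the first problem with matching upper and lower bounds. We do the same for a collective form of the second, in which changes are summed over users.

TOLL does not subsample users. During training, it charges the model a small random toll each time the model recommends an item. The number of recommendations of an item is then a derivative of the optimal training value with respect to that item's toll. A fake user may change the trained model completely, but can change the optimal value only slightly. Averaging over the toll turns this into a bound on recommendations.

For $N=1$, the optimal bound is as follows, up to constant factors.

| Number of target items | Extra recommendations bought by $e$ fake users |
|---|---|
| $t=1$ | $e/\delta$ |
| $t\le \delta n/e$ | $e\sqrt t/\delta$ |
| $t>\delta n/e$ | $\min\{n,\sqrt{(en/\delta)\ln(1+et/(\delta n))}\}$ |

Our contributions are:

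- We certify robustness against targeted attacks for every model class with a bounded per-user training score. The certificate does not depend on the complexity of the class (Theorems 1 and 2).
- We certify the total change in all users' lists. The tolerated fraction of fake users is of order $\delta/\ln(1+m/N)$, where $m$ is the number of items (Theorem 3).
- We prove matching lower bounds for both certificates (Theorem 6).

## 2 Background

### 2.1 Recommender Systems

**Rating-score matrix:** There are $m$ items. A user's ratings form a row $z$ from a finite set $\mathcal Z$. A rating-score matrix $M$ is a multiset of $|M|$ rows $M_u$.

**Models:** A model $h$ maps a row to a possibly random list of $N$ distinct items. Let $p_i(h,z)$ be the probability that the list contains item $i$, so $\sum_i p_i(h,z)=N$. The *exposure* of item $i$ among the users of $M$ is
$$X_{M,i}(h)=\sum_{u}p_i(h,M_u).$$

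**Base algorithms:** A base algorithm has a finite class $\mathcal H$ of models, a score $g(h,z)\in[0,1]$, and a data-independent regularizer $\Omega$. It maximizes
$$U_M(h)=\sum_u g(h,M_u)-\Omega(h).$$
We assume no convexity or smoothness. The score can be Precision@$N$ on a held-out part of the row, or one minus a clipped loss. In matrix factorization, $h$ holds the item embeddings at finite precision, and the user embedding is fitted inside $g$ and $p$.

**Ensembles:** An ensemble is a distribution $\mu$ on $\mathcal H$. It serves each user with a model drawn from $\mu$. We extend $p$, $X_M$, and $U_M$ linearly to ensembles.

### 2.2 Data Poisoning Attacks

Following [7], $\mathcal L(M,e)$ is the set of matrices obtained by adding at most $e$ arbitrary rows to $M$. A targeted attack tries to raise the exposure of a set of items among the genuine users. An untargeted attack tries to change their lists in any way.

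## 3 Problem Formulation

**Threat model:** The attacker knows the $n$ genuine rows and the defense. It chooses any $M'\in\mathcal L(M,e)$ and any set of at most $t$ target items. Fake users may rate every item. Throughout,
$$0<\delta\le 1/10,\qquad 1\le e\le\delta n,\qquad \rho=\frac{e}{\delta n}\le 1 .$$

**Accurate and robust defenses:** A defense $\mathcal T$ maps each matrix to an ensemble. It may depend on $n,e,t,\delta$. We identify a randomized defense with its mean ensemble. Section 4.5 treats attackers who also see the defense's random choices.

**Definition 1.** *A defense is $\delta$-accurate if $U_M(\mathcal T(M))\ge\max_hU_M(h)-\delta|M|$ for every matrix $M$ with at least $n$ rows.*

**Definition 2.** *The exposure gain and the displacement of a defense are*
$$\mathrm{Gain}_t(\mathcal T)=\max_{M,M',\,|S|\le t}\ \sum_{i\in S}\big[X_{M,i}(\mathcal T(M'))-X_{M,i}(\mathcal T(M))\big],$$
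$$\mathrm{Dis}(\mathcal T)=\max_{M,M'}\ \frac12\sum_{u}\big\|p(\mathcal T(M'),M_u)-p(\mathcal T(M),M_u)\big\|_1,$$
*where $|M|=n$ and $M'\in\mathcal L(M,e)$.*

Both quantities count genuine users only. Displacement is the collective counterpart of PORE's certified intersection size. Given any item sets $\mathcal I_u$, an attack changes the expected total intersection of the users' lists with their sets by at most $\mathrm{Dis}(\mathcal T)$.

## 4 Our TOLL

### 4.1 Overview

Suppose each recommendation of item $i$ costs $w_i/N$ during training, and let $F_M(w)$ be the optimal value. The exposure of item $i$ is $-N\partial_iF_M(w)$. Adding $e$ rows changes $F_M$ by $O(e)$ everywhere. So the average of $\partial_iF_M$ over an interval of length $\delta$ changes by $O(e/\delta)$. For $t$ items, independence of the tolls gives a factor $\sqrt t$.

This *flat toll* is not optimal for many targets. There we use a *progressive toll*, which splits each exposure at a threshold. Below the threshold the toll is deterministic and strongly convex. Above it the toll is random.

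Few items can exceed the threshold at once, but which ones do so depends on the random tolls. The main step of our proof handles this dependence. We show that the optimal value is determined by reading only $O(1/\rho)$ adaptively chosen tolls on average, however many items there are.

### 4.2 Our Ensemble Recommender System

Let $\omega_\kappa(x)=(2/\kappa)\sin^2(\pi x/\kappa)$, a density on $[0,\kappa]$. TOLL draws independent rates $w_1,\dots,w_m$ and maximizes one of the following objectives. Ties are broken by a fixed measurable rule.

**Flat toll:** Draw $w_i\sim\omega_\delta$ and maximize, over models,
$$J_M(h;w)=U_M(h)-\frac1N\sum_iw_iX_{M,i}(h).\tag{1}$$

**Progressive toll:** Set
$$B=\max\{N,1/\rho\},\quad L=\ln\Big(1+\frac tB\Big),\quad \theta=\frac{nN}B,\quad a=\frac{nN}t,$$
and $\varphi(x)=\int_0^x\ln(1+\min\{y,\theta\}/a)\,dy$. Note that $0\le\varphi'\le L$. Draw $w_i\sim\omega_{\delta/2}$ and maximize, over ensembles,
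$$J_M(\mu;w)=U_M(\mu)-\frac1N\sum_i\Big[w_i\big(X_{M,i}(\mu)-\theta\big)_++\frac{\delta}{2L}\varphi\big(X_{M,i}(\mu)\big)\Big].\tag{2}$$

**Smoothed toll:** Let $D\ge1$ satisfy $|\mathcal H|\le2^D$. Set $\Lambda=\ln(1+m/N)$ and $\psi(x)=\int_0^x\ln(1+my/N)\,dy$. Draw $w_i\sim\omega_{\delta/3}$ and maximize, over ensembles,
$$J_M(\mu;w)=U_M(\mu)-\frac1N\sum_iw_iX_{M,i}(\mu)-\frac{\delta}{3N\Lambda}\sum_{u,i}\psi\big(p_i(\mu,M_u)\big)+\frac{\delta n}{3D}\mathrm{Ent}(\mu),\tag{3}$$
where $\mathrm{Ent}$ is Shannon entropy in nats.

### 4.3 Deriving the Certified Exposure Gain

**Theorem 1.** *For every base algorithm, the flat toll is $\delta$-accurate and, simultaneously for all $e$ and $t$,*
$$\mathrm{Gain}_t\le\pi(1+\delta)\,N\sqrt t\;e/\delta .$$
*If the rates are instead uniform on $[0,\delta]$, then $\mathrm{Gain}_1\le(1+\delta)Ne/\delta$.*

*Proof.* See Appendix A.

Our main upper bound is stated in terms of
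$$\Psi=\min\big\{1,\ t/N,\ \sqrt{\rho L}\big\}.$$

**Theorem 2.** *For every base algorithm, the progressive toll is $\delta$-accurate and $\mathrm{Gain}_t\le14\,nN\Psi$.*

*Proof.* See Appendix B.

### 4.4 Deriving the Certified Displacement and Accuracy

Let
$$K=\min\{1/\rho,\ D\},\qquad \Phi=\rho\min\{K,\sqrt{K\Lambda}\}.$$

**Theorem 3.** *For every base algorithm with $|\mathcal H|\le 2^D$, the smoothed toll is $\delta$-accurate and, simultaneously for all $e\le\delta n$ and all $t$,*
$$\mathrm{Dis}\le2nN\Phi,\qquad \mathrm{Gain}_t\le3\pi(1+\delta)N\sqrt t\,e/\delta .$$

*Proof.* See Appendix C.

Thus an attack displaces at most a fraction $2\sqrt{\rho\Lambda}$ of all recommendations, however large the model class is.

Each fake user also displaces $O(N\sqrt{D\Lambda}/\delta)$ recommendations. For comparison, averaging models trained on random sets of $s$ users gives the bound $Ns$, and the generic sample size for accuracy $\delta$ is $s\asymp D/\delta^2$. Up to the factor $\sqrt\Lambda$, Theorem 3 replaces this $s$ by its square root.

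Accuracy for the genuine users also survives an attack.

**Theorem 4.** *If $\mathcal T$ is $\delta$-accurate, $|M|=n$, and $M'\in\mathcal L(M,e)$, then*
$$U_M(\mathcal T(M'))\ge\max_hU_M(h)-\delta n-(1+\delta)e.$$
*Suppose further that $\Omega=0$ and the genuine rows are independent. Let $\bar g(h)=\frac1n\sum_u\mathbb E\,g(h,M_u)$ be the expected score on fresh data. With probability at least $1-\alpha$, every attack satisfies*
$$\bar g(\mathcal T(M'))\ge\max_h\bar g(h)-\delta-(1+\delta)\frac en-\sqrt{\frac{2\ln(2|\mathcal H|/\alpha)}{n}}.$$

*Proof.* See Appendix D.

### 4.5 Computing the Ensemble

To run TOLL, draw $T$ independent rate vectors, solve the $T$ training problems in parallel, and serve each user from a uniformly chosen solution. The next theorem shows that the rates may be published, and that training for the flat toll may be inexact.

**Theorem 5.** *Fix $M$ and $t$. With probability at least $1-\alpha$ over the $T$ draws, the following holds for all $M'\in\mathcal L(M,e)$ and all sets of at most $t$ items. The gain of the finite ensemble exceeds the corresponding bound in Theorems 1–3 by at most*
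$$n\min\{t,N\}\sqrt{\frac{2\,[\,e\ln(|\mathcal Z|+1)+t\ln(m+1)+\ln(1/\alpha)\,]}{T}}.$$
*If a deterministic solver maximizes (1) only up to additive error $\eta$, the same holds with the further term $9t\sqrt{\eta nN/\delta}$.*

*Proof.* See Appendix D.

For a fixed rating scale, $\ln|\mathcal Z|=O(m)$. So polynomially large $T$ and $1/\eta$ make both terms smaller than one recommendation.

**A polynomial-time case:** Consider linear item-based models in the style of [18]. A model is an $m\times m$ matrix $W$ with zero diagonal and operator norm at most one. Put $\hat z=z/\max\{1,\|z\|_2\}$ and $g(W,z)=1-\|\hat z-W\hat z\|_2^2/4$, and let $\Omega$ be a ridge or $\ell_1$ penalty.

The list is sampled without replacement from the unrated items, with weights $\exp(\beta(W\hat z)_i)$. If fewer than $N$ items are unrated, it is sampled from all items. This class is compact rather than finite, which is enough for the flat-toll proofs.

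**Proposition 1.** *If $\delta N\beta^2\le1$, then (1) is concave in $W$. For fixed $N$, the flat toll can therefore be trained in polynomial time.*

*Proof.* See Appendix D.

## 5 Optimality

**Theorem 6.** *There is an absolute constant $c_0>0$ such that the following hold for all $n,e,\delta$ as in Section 3 and all $N$.*

*(a) For every $t$, there are an item set and a base algorithm for which every $\delta$-accurate defense has $\mathrm{Gain}_t\ge c_0\,nN\Psi$.*

*(b) For every $m\ge3N$ and $D\ge1$, there is a base algorithm with $m$ items and at most $2^D$ models for which every $\delta$-accurate defense has $\mathrm{Dis}\ge c_0\,nN\Phi$.*

*Proof.* See Appendix E.

Hence the minimax exposure gain is $\Theta(nN\Psi)$ and the minimax displacement is $\Theta(nN\Phi)$. At $e=\lfloor\delta n\rfloor$, both are within a constant factor of their trivial maxima, so the restriction $e\le\delta n$ loses nothing.

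The rate $e/\delta$ for one target cannot be improved even by leaving the model class.

**Proposition 2.** *Let $N=1$, $m=2$, and $\delta\le1/20$. Each user has an observed favorite item and a test favorite item. All favorites are independent and equal item 1 with probability $q$. Consider any algorithm that maps a matrix to recommendations for its users. Suppose its expected test precision on $n$ users is within $\delta$ of $\max\{q,1-q\}$ for both $q=\frac12\pm2\delta$. Then some attack with at most $e$ fake users gains at least $e/(40\delta)$ recommendations for one item.*

*Proof.* See Appendix E.

## 6 Related Work

**Provably robust recommender systems:** PORE [7] and node-aware bi-smoothing [10] certify individual lists. In Theorem 1 of [7], the left side of the constraint is at most $s/n$, and the right side is at least $\frac{s}{nN}((1+e/n)^{s-1}-1)$. This gives the limit quoted in Section 1.

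Van Roy and Yan [20] bound the distortion of linear collaborative filtering on average over products, and note that their bound does not protect an individual product. Resnick and Sami [16] limit an attacker's influence on prediction loss using reputations earned over time.

**Provably robust and stable classifiers:** Chen et al. [3] compute collective certificates for bagging, which vanish once more than half of the base classifiers can be influenced. Ma et al. [13] derive poisoning guarantees from differential privacy. Dwork and Feldman [5] and Dagan and Feldman [4] stabilize every individual prediction, at a sample cost that grows with the VC dimension. Exposure is a sum over users, and Theorems 1 and 2 show that it can be stabilized with no such dependence.

**Origins of our techniques:** Random linear perturbation is standard in online learning [8] and private learning [2]. The proof of Theorem 1 adapts the integration by parts behind the Steiner point and Sellke's functional Steiner point [17]. The adaptive form of Lemma 1 follows the decision-tree inequality of O'Donnell and Servedio [15].

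Stability from strong convexity is classical [1], and the entropy term in (3) is that of the exponential mechanism [14]. Convex penalties on exposure have been used for fairness [19]. Lemma 4 is a shattering and hybrid argument of the kind used in [4, 5], and Lemma 5 is a standard result of Kashin type [9].

To our knowledge, the progressive toll, its analysis in Lemma 3, and the two minimax rates are new.

## 7 Discussion and Limitations

**Optimization:** Unlike PORE, TOLL changes the training objective and needs it to be nearly maximized. A local optimum of a non-convex objective carries no certificate. Objectives (2) and (3) are concave programs in $|\mathcal H|$ variables, and we do not claim efficient algorithms for them on large classes.

**Type of guarantee:** Our bounds concern expected totals over users. They do not protect each user's list, so they do not imply PORE's certificate. We have not optimized constants or run experiments, and the bounds may be weak on small datasets.

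**Scope of the lower bounds:** Theorem 6 concerns worst-case base algorithms and defenses that serve ensembles from the class. For unrestricted algorithms we prove only Proposition 2.

## 8 Conclusion and Future Work

Random tolls bound what fake users can gain for their target items, with no dependence on model complexity. The bounds for promotion and for total displacement are optimal among ensembles. Two questions remain: whether recommending outside the model class helps when there are many targets, and which non-convex training procedures admit a similar certificate.

## Appendix A: Proof of Theorem 1

We begin with facts shared by all three tolls.

**Accuracy:** In (1) and (2), each unit of exposure costs between $0$ and $\delta/N$. The total exposure is $N|M|$, so $U_M-J_M\in[0,\delta|M|]$. In (3), the two charges sum to a value in $[0,2\delta|M|/3]$, and the entropy term lies in $[0,\delta n/3]$.

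In each case, for $|M|\ge n$, the function $U_M-J_M$ takes values in an interval of length at most $\delta|M|$. So every maximizer of $J_M$ meets Definition 1, for every $w$.

**The optimal value:** Fix $M$ with $n$ rows and $M'\in\mathcal L(M,e)$. A fake user adds a score in $[0,1]$ and a charge in $[0,\delta]$. Therefore, pointwise,
$$-\delta e\le J_{M'}-J_M\le e.\tag{4}$$
Let $F_M(w)=\max J_M(\cdot\,;w)$ and $\Delta=F_{M'}-F_M$. By (4), $\Delta\in[-\delta e,e]$.

Each objective has the form $J_M(\mu;w)=J_M(\mu;0)-\langle w,Y_M(\mu)\rangle/N$. Here $Y_M=X_M$ in (1) and (3), and $Y_M=(X_M-\theta)_+$ in (2). So $F_M$ is convex and Lipschitz, and $-Y_M(\mu)/N$ is a subgradient at $w$ whenever $\mu$ is a maximizer.

Let $\mu(w)$ and $\mu'(w)$ be the chosen maximizers for $M$ and $M'$. Convex functions are differentiable almost everywhere, so almost surely
$$Y_{M',i}(\mu'(w))-Y_{M,i}(\mu(w))=-N\,\partial_i\Delta(w).\tag{5}$$

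A *reading procedure* inspects coordinates of $w$ one at a time. Its next choice, and its decision to stop, depend only on what it has already read.

**Lemma 1.** *Let the $w_i\sim\omega_\kappa$ be independent, and let $\Delta$ be Lipschitz with values in an interval of length $R$. Suppose a reading procedure reads the random set $A$ of coordinates, and $\Delta(w)$ is almost surely determined by what it reads. Then, for every set $S$,*
$$\Big|\sum_{i\in S}\mathbb E\,\partial_i\Delta\Big|\le\frac{\pi R}{\kappa}\sqrt{\mathbb E|A\cap S|}.$$

*Proof.* Subtract a constant so that $|\Delta|\le R/2$. Let $\xi_i=-\omega_\kappa'(w_i)/\omega_\kappa(w_i)$. Direct integration gives $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=4\pi^2/\kappa^2$. The density vanishes at both endpoints, so integration by parts gives $\mathbb E\,\partial_i\Delta=\mathbb E[\Delta\xi_i]$.

At every stage, the unread coordinates have their original product law, conditionally on what has been read. Thus $\mathbb E[\Delta\,\xi_i\mathbf 1\{i\notin A\}]=0$, and
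$$\sum_{i\in S}\mathbb E\,\partial_i\Delta=\mathbb E\Big[\Delta\sum_{i\in A\cap S}\xi_i\Big].$$
Taken in reading order, the terms of the inner sum are martingale differences. Its second moment is therefore $(4\pi^2/\kappa^2)\,\mathbb E|A\cap S|$. Apply Cauchy–Schwarz. ∎

**Completing the proof:** Since $X_{M,i}\le X_{M',i}$, equation (5) bounds the gain on $S$ by $-N\sum_{i\in S}\mathbb E\,\partial_i\Delta$. Apply Lemma 1 with $\kappa=\delta$, $R=(1+\delta)e$, and the procedure that reads every coordinate.

For uniform rates, integrating in $w_i$ gives $|\mathbb E\,\partial_i\Delta|\le R/\delta$ directly. ∎

## Appendix B: Proof of Theorem 2

Accuracy was shown in Appendix A. The gain is trivially at most $\min\{nN,nt\}$, so it remains to prove the bound $14nN\sqrt{\rho L}$.

Fix $M$, $M'$, and $S$ with $|S|\le t$. Write
$$x_i=X_{M,i}(\mu(w)),\qquad y_i=X_{M,i}(\mu'(w)),\qquad y_i'=X_{M',i}(\mu'(w)).$$
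Let $\hat x_i=\min\{x_i,\theta\}$ and $\hat y_i=\min\{y_i,\theta\}$. Since $y_i\le y_i'$,
$$y_i-x_i\le(\hat y_i-\hat x_i)+\big[(y_i'-\theta)_+-(x_i-\theta)_+\big].\tag{6}$$

**Exposure below the threshold:**

**Lemma 2.** *For every $w$, $\ \sum_{i\in S}|\hat y_i-\hat x_i|\le nN\sqrt{12(1+\delta)\rho L}$.*

*Proof.* Let $\lambda=\delta/(2LN)$ and write $J_M=C-\lambda\sum_i\varphi(X_{M,i})$. The function $C$ is concave because $w\ge0$, and $\varphi$ is continuously differentiable. Comparing $\mu$ with $\mu+\epsilon(\mu'-\mu)$ and letting $\epsilon\downarrow0$ gives
$$C(\mu')-C(\mu)\le\lambda\sum_i\varphi'(x_i)(y_i-x_i).$$
Put $b_i=\varphi(y_i)-\varphi(x_i)-\varphi'(x_i)(y_i-x_i)\ge0$. Then
$$\lambda\sum_ib_i\le J_M(\mu;w)-J_M(\mu';w)\le(1+\delta)e,$$
where the last step uses (4) and the optimality of $\mu'$ for $M'$. Hence $\sum_ib_i\le2(1+\delta)\rho L\,nN$.

Now $b_i$ is the integral of $|y_i-v|\varphi''(v)$ over the interval between $x_i$ and $y_i$. For $v$ strictly between $\hat x_i$ and $\hat y_i$, we have $|y_i-v|\ge|\hat y_i-v|$ and $\varphi''(v)=1/(a+v)$. So
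$$b_i\ge\frac{(\hat y_i-\hat x_i)^2}{2(a+x_i+y_i)}.$$
Finally, $\sum_{i\in S}(a+x_i+y_i)\le3nN$. Cauchy–Schwarz gives the claim. ∎

**Exposure above the threshold:** If $B=N$, then $\theta=n$, so $\hat x_i=x_i$ and $\hat y_i=y_i$. Lemma 2 then finishes the proof. Assume from now on that $B=1/\rho$.

**Lemma 3.** *There is a reading procedure with $\mathbb E|A|\le3/\rho$ that almost surely determines both $F_M(w)$ and $F_{M'}(w)$.*

*Proof.* As long as some unread coordinate $i$ satisfies
$$\mathbb E[\,x_i+y_i'\mid\text{values read so far}\,]>\theta,$$
read the first such coordinate.

*The procedure is short.* Let $E_{i,j}$ be the event that $i$ is read at step $j$. It is determined by the first $j-1$ readings, so $\theta\Pr(E_{i,j})\le\mathbb E[(x_i+y_i')\mathbf 1_{E_{i,j}}]$. Each coordinate is read at most once. Summing over $i$ and $j$ gives
$$\theta\,\mathbb E|A|\le\mathbb E\sum_i(x_i+y_i')\le(2n+e)N\le3nN.$$
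Since $\theta=\rho nN$, we get $\mathbb E|A|\le3/\rho$.

*The procedure determines the values.* Fix the final set $A$ and the values $w_A$. Let $\mathbb E_A$ denote integration over the unread rates. Consider the ensemble $\bar\mu=\mathbb E_A\,\mu(w)$. Exposure is linear and the procedure has stopped, so
$$X_{M,i}(\bar\mu)=\mathbb E_A\,x_i\le\theta\qquad\text{for all }i\notin A.$$
Thus $\bar\mu$ pays no random toll on any unread item.

Let $J^A$ be objective (2) with the unread rates set to zero. It is concave, it is at least $J_M(\cdot\,;w)$, and it agrees with $J_M(\cdot\,;w)$ at $\bar\mu$. For every value of the unread rates, Jensen's inequality now gives
$$F_M(w)\ \ge\ J_M(\bar\mu;w)\ =\ J^A(\bar\mu)\ \ge\ \mathbb E_A\,J^A(\mu(\cdot))\ \ge\ \mathbb E_A\,F_M.$$
A function that is everywhere at least its mean equals its mean almost surely. So $F_M$ is determined by $(A,w_A)$. The same argument applies to $F_{M'}$, using $\mathbb E_A\,y_i'\le\theta$. ∎

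**Combining the two parts:** Use (5) and Lemma 1 with $\kappa=\delta/2$ and the procedure of Lemma 3. Since $\mathbb E|A\cap S|\le\min\{t,3/\rho\}$,
$$\mathbb E\sum_{i\in S}\big[(y_i'-\theta)_+-(x_i-\theta)_+\big]\le2\pi(1+\delta)\,nN\sqrt{\rho\min\{\rho t,3\}}.$$
By concavity of the logarithm, $\min\{\rho t,3\}\le(3/\ln4)\ln(1+\rho t)=(3/\ln 4)L$. As $\delta\le1/10$, the right side above is at most $10.2\,nN\sqrt{\rho L}$. Lemma 2 contributes at most $3.7\,nN\sqrt{\rho L}$. Summing (6) over $S$ and taking expectations proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Accuracy was shown in Appendix A. The bound on the gain follows as in Theorem 1, with $\kappa=\delta/3$. By convexity of the norm, it suffices to bound the displacement for each fixed $w$.

Let $p_{ui}=p_i(\mu,M_u)$ and $p'_{ui}=p_i(\mu',M_u)$ for genuine users $u$. Set
$$Z=\sum_{u,i}|p'_{ui}-p_{ui}|,\qquad v=\tfrac12\|\mu'-\mu\|_1,\qquad\gamma=\frac{\delta n}{3D}.$$
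The entropy term forces both maximizers to have full support. Hence $\nabla J_M(\mu)$ and $\nabla J_{M'}(\mu')$ are both orthogonal to $\mu'-\mu$.

The difference $J_{M'}-J_M$ consists of the fake users' terms. Since $0\le\psi'\le\Lambda$ on $[0,1]$, each of its partial derivatives in $\mu$ lies in $[-\delta e,e]$. Therefore
$$\langle\nabla J_M(\mu)-\nabla J_M(\mu'),\,\mu'-\mu\rangle=\langle\nabla(J_{M'}-J_M)(\mu'),\,\mu'-\mu\rangle\le(1+\delta)ev.$$
The left side equals
$$\frac{\delta}{3N\Lambda}\sum_{u,i}\big(\psi'(p'_{ui})-\psi'(p_{ui})\big)(p'_{ui}-p_{ui})+\gamma\big[\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)\big].$$

The logarithmic mean is at most the arithmetic mean, so each summand is at least
$$\frac{(p'_{ui}-p_{ui})^2}{N/m+(p_{ui}+p'_{ui})/2}.$$
These denominators sum to $2nN$. Cauchy–Schwarz and Pinsker's inequality give
$$\frac{\delta Z^2}{6nN^2\Lambda}+4\gamma v^2\le(1+\delta)ev.\tag{7}$$

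The second term of (7) yields $v\le\frac34(1+\delta)\rho D\le\rho D$. Also $v\le1$, so $v\le\rho K$. The first term then yields
$$Z^2\le6(1+\delta)(nN)^2\rho^2K\Lambda .$$
Separately, $Z/2\le nNv\le nN\rho K$. Together these give $Z/2\le2nN\Phi$. ∎

## Appendix D: Proofs of Theorems 4 and 5 and Proposition 1

**Proof of Theorem 4:** Since $U_M\le U_{M'}\le U_M+e$,
$$U_M(\mathcal T(M'))\ge\max_hU_{M'}(h)-\delta(n+e)-e\ge\max_hU_M(h)-\delta n-(1+\delta)e.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every $h$ satisfies
$$|U_M(h)/n-\bar g(h)|\le\sqrt{\ln(2|\mathcal H|/\alpha)/(2n)}.$$
This extends to all ensembles by linearity. Apply it to both sides of the first inequality. ∎

**Proof of Theorem 5:** There are at most $(|\mathcal Z|+1)^e(m+1)^t$ pairs $(M',S)$. For a fixed pair, the gains from the $T$ draws are independent, identically distributed, and at most $n\min\{t,N\}$ in absolute value. Hoeffding's inequality and a union bound give the first claim.

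For the second, let $\hat h$ be the solver's output. Fix all rates except $w_i$, and let $f$ be $F_M$ as a function of that rate on the whole real line. It is convex, with slopes in $[-|M|/N,0]$.

Put $\hat s=-X_{M,i}(\hat h)/N$. Then $f(x)\ge f(w_i)-\eta+\hat s\,(x-w_i)$ for all $x$. Taking $x=w_i\pm r$ with $r>0$ gives, almost surely,
$$|\hat s-f'(w_i)|\le f'(w_i+r)-f'(w_i-r)+\eta/r.$$
The density of $w_i$ is at most $2/\delta$, and $\int_{\mathbb R}[f'(x+r)-f'(x-r)]\,dx\le2r|M|/N$. So
$$\mathbb E|\hat s-f'(w_i)|\le \frac{4r|M|}{\delta N}+\frac\eta r.$$
Optimizing $r$ shows that inexactness changes the expected exposure of item $i$ by at most $4\sqrt{\eta|M|N/\delta}$. Sum this over $S$ for both $M$ and $M'$, using $|M'|\le1.1n$. The expected gain then exceeds the bound of Theorem 1 by at most $9t\sqrt{\eta nN/\delta}$, and the same Hoeffding bound applies. ∎

**Proof of Proposition 1:** The score vector $W\hat z$ is linear in $W$. It suffices to prove that each user's term is concave along every line in score space, with direction $v$. The second derivative of $g$ along the line is $-\|v\|_2^2/2$.

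Let $\ell$ be the log-probability of an ordered list. Then $-\ell''$ is $\beta^2$ times a sum of $N$ variances of coordinates of $v$. Each variance is at most $(\max_iv_i-\min_iv_i)^2/4\le\|v\|_2^2/2$.

The toll $\tau$ of a list lies in $[0,\delta]$. So the expected toll has second derivative
$$\mathbb E\big[\tau\,((\ell')^2+\ell'')\big]\ge-\delta N\beta^2\|v\|_2^2/2.$$
Score minus toll is therefore concave when $\delta N\beta^2\le1$. For fixed $N$, the objective and its supergradients can be evaluated by enumerating lists, and the ellipsoid method applies. ∎

## Appendix E: Proofs of Theorem 6 and Proposition 2

In our hard instances $\Omega=0$, and the models are sign vectors $\sigma\in\{\pm1\}^{K'}$. There are two kinds of rows:

- A *voter* of type $(b,s)$ has score $\mathbf 1\{\sigma_b=s\}$.
- An *audience* row has score $0$.

A row's type is stored as its rating of one reserved item, on a sufficiently large finite rating scale. We specify models by their inclusion probabilities. This is enough, because every vector in $[0,1]^m$ with sum $N$ is a convex combination of indicator vectors of $N$-element sets.

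**Lemma 4.** *Let $K'\le1/\rho$ and $v=\lceil4\delta n/K'\rceil$. Then $n-K'v\ge n/2$. Fix any $n-K'v$ audience rows and any $\delta$-accurate defense. There are a bit $b$, a matrix $M$ made of this audience and $K'v$ voters, and $M'\in\mathcal L(M,e)$ such that*
$$\big|\mathbb E_{\mathcal T(M')}\sigma_b-\mathbb E_{\mathcal T(M)}\sigma_b\big|\ge\rho K'/12.$$

*Proof.* Since $K'\le1/\rho\le\delta n$, we have $K'v\le5\delta n\le n/2$. For $s\in\{\pm1\}^{K'}$, let $M^s$ contain the audience and $v$ voters of type $(b,s_b)$ for each $b$.

Each wrong bit costs $v$ in score. So accuracy allows at most $\delta n/v\le K'/4$ wrong bits in expectation, which means $\sum_bs_b\,\mathbb E_{\mathcal T(M^s)}\sigma_b\ge K'/2$. Averaging over $s$ and $b$ gives a bit $b$ and two vectors $s,s'$, differing only at $b$, whose values of $\mathbb E\sigma_b$ differ by at least $1$.

Pass from $M^s$ to $M^{s'}$ by replacing at most $e$ voters at a time. This takes $\lceil v/e\rceil\le6/(\rho K')$ steps, so some step changes $\mathbb E\sigma_b$ by at least $\rho K'/6$. The two matrices at that step have a common extension $M'$ by at most $e$ rows. The triangle inequality gives the claim for one of them. ∎

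**Lemma 5.** *Let $d\ge1$ and $1\le k\le\max\{1,d/64\}$ be integers. There is $V\in\{\pm1\}^{k\times d}$ such that, for every $s\in\{\pm1\}^k$, some $y\in[-1,1]^d$ satisfies $Vy=\frac{d}{4\sqrt k}\,s$.*

*Proof.* For $k=1$, take a row of ones. Otherwise choose the columns $V_j$ independently and uniformly. For a unit vector $x$, the variable $\langle V_j,x\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle V_j,x\rangle|\ge1/\sqrt3$.

We use the contraction principle [12, Section 4.2] in this form: for independent uniform signs $\epsilon_j$ and a bounded set of vectors $u$, $\mathbb E\sup_u\sum_j\epsilon_j|u_j|\le\mathbb E\sup_u\sum_j\epsilon_ju_j$. With symmetrization, it gives
$$\mathbb E\sup_{\|x\|_2=1}\sum_j\big(\mathbb E|\langle V_j,x\rangle|-|\langle V_j,x\rangle|\big)\le2\,\mathbb E\Big\|\sum_j\epsilon_jV_j\Big\|_2\le2\sqrt{dk}\le\frac d4.$$
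Hence some $V$ has $\|V^\top x\|_1\ge d/4$ for all unit vectors $x$. The left side is the support function of the convex set $V[-1,1]^d$. That set therefore contains the Euclidean ball of radius $d/4$. ∎

**Proof of Theorem 6(a):** Let $Q=1/\rho$. Take positive integers $G,\ell,k,d$ with
$$G\ell k\le Q,\qquad d\,2^{\ell-1}\le t,\qquad k\le\max\{1,d/64\}.\tag{8}$$
Models have $K'=G\ell k$ bits $\sigma_{f,r,b}$, where $f\in[G]$, $r\in[\ell]$, and $b\in[k]$. Fix $V$ from Lemma 5, and let $y^{f,r}\in[-1,1]^d$ be the vector it gives for $(\sigma_{f,r,b})_{b\in[k]}$.

There is an item $(f,j,c)$ for each $f\in[G]$, $j\in[d]$, and $c\in\{\pm1\}^\ell$. With $q=\min\{1,N/(Gd)\}$, each audience user receives this item with probability
$$q\prod_{r=1}^{\ell}\frac{1+c_r\,y_j^{f,r}}2 .$$
These probabilities sum to $qGd\le N$. The remainder is spread evenly over $N$ filler items. Voters receive only filler items.

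For a bit $(f,r,b)$, define the target sets $S^\pm=\{(f,j,c):j\in[d],\ c_r=\pm V_{bj}\}$. Each has $d2^{\ell-1}\le t$ items, and its exposure per audience user is
$$q\sum_j\frac{1\pm V_{bj}\,y_j^{f,r}}2=\frac{qd}2\pm\frac{qd}{8\sqrt k}\,\sigma_{f,r,b}.$$
Apply Lemma 4, and choose the sign for which the exposure increases. This gives
$$\mathrm{Gain}_t\ge\frac n2\cdot\frac{qd}{8\sqrt k}\cdot\frac{\rho G\ell k}{12}=\frac{nN\rho}{192}\,\Gamma,\qquad\text{where }\ \Gamma=\ell\sqrt k\,\min\Big\{1,\frac{Gd}N\Big\}.$$

It remains to satisfy (8) with $\Gamma\ge Q\Psi/23$. Note that $Q\Psi=\min\{Q,\,Qt/N,\,\sqrt{QL}\}$. We repeatedly use $\max\{1,\lfloor x\rfloor\}\ge x/2$.

*Case 1: $t\le B$ and $Q\le N/t$.* Take $\ell=k=1$, $d=t$, and $G=\lfloor Q\rfloor$. Then $\Gamma\ge Qt/(2N)$.

*Case 2: $t\le B$ and $Q>N/t$.* Take
$$\ell=1,\quad d=t,\quad G=\max\{1,\lfloor N/t\rfloor\},\quad k=\max\{1,\lfloor\min\{Q/G,\,t/64\}\rfloor\}.$$
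Then $G\le Q$, so (8) holds, and $Gd/N\ge1/2$. We have $Q/G\ge Q\min\{1,t/N\}\ge Qt/B$ and $t\ge Qt/B$. Hence $k\ge Qt/(128B)\ge QL/128$, and $\Gamma\ge\sqrt{QL}/23$.

*Case 3: $t>B$.* Take
$$G=1,\quad d=\lceil B\rceil,\quad\ell=\lfloor\min\{Q,\,1+\log_2(t/d)\}\rfloor,\quad k=\max\{1,\lfloor Q/(64\ell)\rfloor\}.$$
Since $\max\{N,Q\}\le d\le t$, condition (8) holds and $\Gamma=\ell\sqrt k$. Since $d\le2B$, we have $1+\log_2(t/d)\ge\max\{1,\log_2(t/B)\}\ge L/2$. So $\ell\ge\min\{Q,L\}/4$, and
$$\Gamma\ge\sqrt{\ell Q/128}\ge\min\{Q,\sqrt{QL}\}/23.$$

In every case $\mathrm{Gain}_t\ge nN\Psi/4416$. ∎

**Proof of Theorem 6(b):** Take
$$\ell=\lfloor\min\{K,\log_2(m/N-1)\}\rfloor,\qquad d=\lfloor K\rfloor,\qquad k=\max\{1,\lfloor d/(64\ell)\rfloor\}.$$
Since $m\ge3N$, we have $\ell\ge1$ and $\log_2(m/N-1)\ge\Lambda/2$. So $\ell\ge\min\{K,\Lambda\}/4$ and $k\ge K/(256\ell)$.

Models have $K'=\ell k\le K$ bits $\sigma_{r,b}$, so $|\mathcal H|\le2^D$ and $K'\le1/\rho$. Define $V$ and $y^r$ as in part (a).

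Form $2^\ell$ disjoint lists of $N$ items, indexed by $c\in\{\pm1\}^\ell$. They use at most $m-N$ items, which leaves room for the reserved item. An audience user of type $j\in[d]$ receives list $c$ with probability $\prod_r(1+c_ry_j^r)/2$. Voters receive any fixed list.

The audience contains $\lfloor n/(2d)\rfloor\ge n/(4d)$ designated users of each type. Its other members have arbitrary types.

Take the bit $(r,b)$ from Lemma 4. For a designated user of type $j$, let $\mathcal I_u$ be the union of the lists with $c_r=V_{bj}$. For all other users, let $\mathcal I_u$ be empty. The change in expected total intersection gives
$$\mathrm{Dis}\ \ge\ \frac n{4d}\cdot\frac{Nd}{8\sqrt k}\cdot\frac{\rho\ell k}{12}\ =\ \frac{nN\rho\,\ell\sqrt k}{384}\ \ge\ \frac{nN\Phi}{12288}.\qquad∎$$

**Proof of Proposition 2:** Let $x(M)$ be the expected number of users who receive item 1. Recommending the worse item costs $4\delta$ in test precision. So $\mathbb E\,x\ge3n/4$ when $q=\frac12+2\delta$, and $\mathbb E\,x\le n/4$ when $q=\frac12-2\delta$.

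Couple the two matrices so that they differ in $4\delta n$ rows in expectation. Replacing at most $e$ rows at a time joins them in at most $4\delta n/e+1\le5/\rho$ steps in expectation.

Suppose no attack gains more than $\Gamma$ for either item. The two exposures sum to $n$, so no attack changes the exposure of item 1 by more than $\Gamma$ in either direction.

Consecutive matrices have a common extension by at most $e$ rows, and their sets of genuine users differ by at most $e$ replacements. So each step changes $x$ by at most $2\Gamma+e$. Hence $n/2\le(5/\rho)(2\Gamma+e)$, which gives
$$\Gamma\ge\frac e{20\delta}-\frac e2\ge\frac e{40\delta}.\qquad∎$$
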